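# Sharp Thresholds for AI-Free Causal Effects with Unobserved Unit Types and an Unobserved Network

Claude

*Autonomous unpublished manuscript*

## Abstract

On a platform shared by humans and undisclosed AI agents, the effect of a treatment on humans includes whatever the agents pass on to them. We ask how well one can estimate the effect that humans would experience if the agents were absent. The data are unit-level outcomes and one noisy human–AI label per account. Outcomes follow linear dynamics on an unobserved network, with feedback strength $\rho<1$.

We prove that the problem has two sharp thresholds. Let the labels have error rate $e$. If $\rho<1-2e$, an adaptive experiment of polylogarithmic length attains the optimal error $N^{-1/2}$, while treating or muting an arbitrarily small fixed fraction of the $N$ accounts in each round. Above $1-2e$, that error requires polynomially many rounds. Above $(1-2e)/\sqrt{1-3e+3e^2}$, no experiment attains it, even with the network revealed. Every detector that beats chance still gives a polynomial rate, and it gives $N^{-1/2}$ when influence is spread over at least order $\log^2N$ contacts.

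## 1. Introduction

Online experiments increasingly run on populations that contain undisclosed AI agents. Overman, Shirani and Bayati (2026) formalized this setting: the network is hidden, and a classifier gives only probabilistic information about who is human. On a Gaussian network, they give a consistent estimator of the total treatment effect on humans (H-TTE).

The H-TTE excludes the agents from the average, but the agents still influence the humans who are averaged. This can reverse a conclusion. Suppose half the accounts are agents, the direct effect is $1$ on humans and $-3$ on agents, and each outcome responds to the lagged population mean with coefficient $3/4$. The long-run H-TTE is $-2$. With the agents silenced, the effect on humans is $+8/5$. A researcher studying human behavior needs the second number, which does not change when the agents are retrained or replaced. We call it the *AI-free effect*.

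The H-TTE is linear in the hidden type indicators, apart from its normalization, so label noise averages out. The AI-free effect counts only influence that travels along all-human paths. It therefore involves products of arbitrarily many hidden indicators, and label noise compounds along a path. Muting the flagged accounts does not solve this, because it silences some humans and leaves some agents.

We determine when this compounding can be overcome, over all adaptive designs and all estimators. There are three regimes, separated by explicit thresholds (Theorem 1).

1. With weak feedback, hidden types and a hidden network still permit error $N^{-1/2}$ from a short experiment.
2. With intermediate feedback, that error is attainable if the network is known. If it is hidden, polynomially many rounds are necessary and sufficient.
3. With strong feedback, the labels themselves contain too little information.

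One algorithm attains all the upper bounds (Theorem 2). It uses small randomized perturbations to make the population carry out a message-passing computation on its own network, without estimating that network. The network may be sparse, cyclic and arbitrarily related to the types.

## 2. Related Literature

**Network Interference.** Causal message passing (Shirani and Bayati, 2024) and rollout designs (Yu et al., 2022; Cortez et al., 2022) estimate total effects without the network. Wager and Xu (2021) learn about equilibria from small perturbations. Gleich et al. (2026) learn the network adaptively. In these works the experimenter knows which assignment defines the target. Here that assignment, "mute exactly the agents," is unknown.

**Unobserved Heterogeneity.** Linear corrections for misclassification are classical (Bolck et al., 2004; Natarajan et al., 2013). Lan et al. (2026) use posterior probabilities to recover effects within latent classes, without interference. Overman et al. (2026) is the closest work, and we build on their outcome model. These papers target averages within a latent class. Our target is the result of an intervention on a latent class.

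**Removing Units from a Network.** Ballester et al. (2006) study how deleting a player shifts a linear network equilibrium. Des Mesnards et al. (2022) measure the impact of bots by recomputing an opinion equilibrium without the detected accounts. Both use an observed network and take the deleted set as given. We know of no earlier rates or lower bounds when both are hidden.

**Methods Borrowed.** Canceling measurement error with complex noise is due to Stefanski (1989), and we use the classical Poisson formula for the same purpose. Complex analysis also governs the recovery of a distribution from noisy bit strings (Polyanskiy et al., 2017). Running a matrix iteration through experiments on the system itself is known in control (Wahlberg et al., 2010). Our probe uses a randomized Kaczmarz update (Strohmer and Vershynin, 2009). Our lower bound uses standard all-pass filter cascades, and its short-horizon part is in the spirit of statistical-query bounds (Kearns, 1998).

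## 3. Problem Outline

There are $N$ units with fixed unknown types $U\in\{0,1\}^N$, where $U_i=1$ denotes a human. Let $N_H=\sum_iU_i$. A detector gives independent labels $S_i\in\{0,1\}$ with
$$\mathbb P(S_i\ne U_i)=e_{U_i},\qquad e_0,e_1>0,\qquad e_0+e_1<1 .$$
The error rates are known, and each label is drawn once. Thresholding the priors $Q_i$ of Overman et al. gives labels of this form, conditionally on $U$. When the priors take two values, thresholding loses nothing.

We write $\circ$ for the entrywise product, $D_z$ for $\operatorname{diag}(z)$, and $\|\cdot\|$ for the Euclidean or operator norm.

### 3.1 Outcome Dynamics

In round $t$ the experimenter chooses treatments $W_t\in\{0,1\}^N$ and visibilities $V_t\in\{0,1\}^N$. A unit with $V_{it}=0$ is *muted* and transmits nothing in that round. The observed outcomes satisfy
$$
Y_t=\delta+\tau\circ W_t+\Gamma(V_t\circ W_t)+B_0\big(V_t\circ(\mathbf 1-W_t)\circ Y_{t-1}\big)+B_1\big(V_t\circ W_t\circ Y_{t-1}\big)+\varepsilon_t. \tag{1}
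$$
The vectors $\delta,\tau$ and the matrices $\Gamma,B_0,B_1$ are unknown. They may depend on $U$ in any way, but not on the label errors. Put $G=D_\tau+\Gamma$.

Taking $V_t=\mathbf 1$, $\Gamma=\alpha A$, $B_0=\beta A$ and $B_1=(\beta+\gamma)A$ gives the model of Overman et al. with a time-invariant network $A$. We call $(W_t,V_t)=(\mathbf 0,\mathbf 1)$ the *status quo*.

### 3.2 The AI-Free Treatment Effect

Mute exactly the agents, so that $V_t\equiv U$. Let $\theta$ be the long-run mean human outcome under $W_t\equiv\mathbf 1$ minus that under $W_t\equiv\mathbf 0$. For $w\in\{0,1\}$ and $z\in\mathbb C^N$, define
$$
v^w_k(z)=(B_wD_z)^k(\delta+wGz),\qquad F_{w,L}(z)=\frac1N\sum_{k=0}^Lz^\top v^w_k(z).
$$
Solving (1) on the human coordinates gives
$$
\theta=\frac N{N_H}\big(F_{1,\infty}(U)-F_{0,\infty}(U)\big). \tag{2}
$$

## 4. Main Theory

Fix $\rho\in(0,1)$ and $K\ge2$. A real or complex random vector $\xi$ is *$\sigma^2$-sub-Gaussian* if $\mathbb E\exp(\operatorname{Re}\langle a,\xi\rangle)\le\exp(\sigma^2\|a\|^2/2)$ for all $a$.

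**Assumption 1 (Bounded Feedback).** $\|B_0\|,\|B_1\|\le\rho$ and $\|G\|\le K$.

**Assumption 2 (Regularity).** $N_H\ge N/K$ and $\|\delta\|_\infty,\|Y_0\|_\infty\le K$. The $\varepsilon_{it}$ are independent of each other and of the labels. Each is centered and $K$-sub-Gaussian, with variance at least $1/K$.

**Assumption 3 (No Dominant Unit).** For $w\in\{0,1\}$, $k\ge0$ and $z\in\mathbb C^N$ with $\|z\|_\infty\le1$,
$$\|(B_wD_z)^k\delta\|_\infty\le K\rho^k,\qquad\|(B_wD_z)^kGz\|_\infty\le K\rho^k .$$

Assumption 3 excludes systems in which the type of a single account decides the answer. Given Assumption 2, Assumptions 1 and 3 hold on every network for which the absolute row and column sums of $B_0,B_1$ are at most $\rho$ and those of $G$ are at most $K$.

An *experiment of length $T$* chooses each $(W_t,V_t)$ as an arbitrary randomized function of the labels and the past. Define the minimax risk
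$$
\mathcal R_N(T)=\inf_{\text{experiment},\ \hat\theta}\ \sup\ \big(\mathbb E(\hat\theta-\theta)^2\big)^{1/2},
$$
where the supremum is over all types and systems satisfying Assumptions 1–3.

The debiased label $h(s)=(s-e_0)/(1-e_0-e_1)$ satisfies $\mathbb Eh(S_i)=U_i$. Its range and its largest variance are measured by
$$
R=\max_s|2h(s)-1|=\frac{1+|e_0-e_1|}{1-e_0-e_1},\qquad\sigma_h^2=\max_{u\in\{0,1\}}\frac{e_u(1-e_u)}{(1-e_0-e_1)^2}.
$$
Set
$$
\rho_{\rm short}=\frac1R,\qquad\rho_{\rm long}=\frac1{\sqrt{1+\sigma_h^2}}.
$$
Since $1+4\sigma_h^2\le R^2$, we have $\rho_{\rm short}<\rho_{\rm long}<1$.

**Theorem 1 (Two Sharp Thresholds).** There are constants $c,C>0$, depending only on $(e_0,e_1,\rho,K)$, such that the following hold for large $N$.

(a) If $\rho<\rho_{\rm short}$, then $\mathcal R_N(T)\asymp N^{-1/2}$ for all $T\ge(\log N)^C$.

(b) If $\rho_{\rm short}<\rho<\rho_{\rm long}$, then $\mathcal R_N(T)\ge N^{-1/2+c}$ for $T\le N^c$, and $\mathcal R_N(T)\asymp N^{-1/2}$ for $T\ge N^C$. If $(\delta,\tau,\Gamma,B_0,B_1)$ is revealed, error $O(N^{-1/2})$ is attainable with no experiment.

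(c) If $\rho>\rho_{\rm long}$, then $\mathcal R_N(T)\ge N^{-1/2+c}$ for every $T$, even if $(\delta,\tau,\Gamma,B_0,B_1)$ is revealed.

For equal error rates $e_0=e_1=e$, the thresholds are as follows.

| Error rate $e$ | 0.02 | 0.08 | 0.20 | 0.35 |
|---|---|---|---|---|
| $\rho_{\rm short}=1-2e$ | 0.96 | 0.84 | 0.60 | 0.30 |
| $\rho_{\rm long}=(1-2e)/\sqrt{1-3e+3e^2}$ | 0.99 | 0.95 | 0.83 | 0.53 |

## 5. Estimation Algorithm

The algorithm replaces $U$ in (2) by a random complex vector that makes every polynomial unbiased. It then evaluates the resulting expression by experiment. Fix an intervention budget $p\in(0,1]$ and let $\ell=\lceil\log N\rceil$. To *wait* means to run $\ell^2$ status quo rounds.

### 5.1 Construction of Pseudo-Types and Probes

**Pseudo-types.** Write $h_j=h(S_j)$. Given the labels, draw $z_j=Re^{\mathrm i\phi_j}$ independently, where $\phi_j\in[0,2\pi)$ has density
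$$
\frac1{2\pi}\Big(1-h_j+h_j\,\frac{R^2-1}{|Re^{\mathrm i\phi}-1|^2}\Big). \tag{3}
$$

**Probes.** A probe takes an action, either *mute* or *treat*, and real vectors $x,x'$ with $x_j^2+x_j'^2\le1$. It starts from residuals $r_j=(x_j,x_j')$ and output $0$. It repeats the following cycle $\ell^6$ times.

1. Draw a fair sign $\chi$, wait, and let $Y$ be the current outcome vector.
2. With $a_j=(1,Y_j)$, set $u_j=\mathbf 1\{|Y_j|\le\ell\}\,(\chi\langle r_j,a_j\rangle)_+/\|a_j\|^2$.
3. For one round, apply the action to each unit $j$ independently with probability $pu_j$. Observe the outcome $Y^+$.
4. Add $\chi(Y^+-Y)/p$ to the output, and replace $r_j$ by $r_j-\chi u_ja_j$.

Each update of $r_j$ is an orthogonal projection or the identity. Hence $u_j\le1$, and no unit is treated or muted with probability above $p$.

Lemma 3 shows that the mute probe estimates $-B_0x'$ and the treat probe estimates $Gx+(B_1-B_0)x'$. We can therefore estimate $B_0x$, $B_1x$ and $Gx$ for any complex $x$, by rescaling with $\|x\|_\infty$ and handling real and imaginary parts separately. Square brackets, as in $[B_wx]$, denote the average of $m$ such estimates.

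**Algorithm 1** (parameters $L,m,J$).

- **Step I. Draw pseudo-types** $z$ from (3).
- **Step II. Propagate them through the population.** For $w=0,1$:
  - Wait, observe $Y$, run one more status quo round to obtain $Y^+$, and subtract a probe estimate of $B_0Y$ from $Y^+$. Let $\hat\delta$ be the average of $m$ repetitions.
  - Set $\hat v_0=\hat\delta+w[Gz]$, and $\hat v_k=[B_w(z\circ\hat v_{k-1})]$ for $k=1,\dots,L$.
  - Set $\hat F_w=N^{-1}\sum_{k=0}^Lz^\top\hat v_k$.
- **Step III. Form the estimate.** Average $\hat F_w$ over $J$ runs of Steps I–II. Return
$$\hat\theta=\frac{\operatorname{Re}(\hat F_1-\hat F_0)}{\max\{1/K,\ N^{-1}\sum_jh_j\}},$$
clipped to $[-N,N]$.

The experiment lasts $O(JLm\ell^8)$ rounds.

### 5.2 Insight: why there are two thresholds

Substituting $h_j$ for $U_j$ fails on walks that visit $j$ twice, because $\mathbb Eh_j^2\ne U_j$. The pseudo-types have $\mathbb Ez_j^k=U_j$ for every $k\ge1$. The cost is that $|z_j|=R$, which inflates the feedback from $\rho$ to $\rho R$. This gives the first threshold.

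Averaging over many draws of $z$ removes the artificial randomness and leaves only the label noise. Its cost is governed by a second moment instead of a maximum, which gives the second threshold. A short experiment cannot exploit the difference. On the hardest networks, each round reveals only one noisy average of bounded-size signals, so rare label patterns cannot be given the large weights they need.

### 5.3 Rates of Convergence

**Theorem 2 (Error of Algorithm 1).** Fix $p\in(0,1]$. Unless stated otherwise, let Assumptions 1–3 hold and take $J=1$, $m=\ell^{21}$ and $L=\lceil\log N/(2\log(1/\rho))\rceil$, so that the experiment has polylogarithmic length. The root-mean-square error of $\hat\theta$ is bounded as follows.

(i) **General networks.** It is $O(N^{-1/2})$ if $\rho<\rho_{\rm short}$. Otherwise, with $L=\lceil\log N/(2\log R)\rceil$, it is
$$O\big(N^{-\log(1/\rho)/(2\log R)}\log^2N\big).$$

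(ii) **Long experiments.** It is $O(N^{-1/2})$ if $\rho<\rho_{\rm long}$ and $J=m=N^C$ for a large enough integer constant $C$.

(iii) **Diffuse networks.** For every $\rho<1$ there is $c>0$ such that it is $O(N^{-1/2})$ whenever all rows and columns of $B_0,B_1$ have Euclidean norm at most $c/\log N$.

(iv) **Gaussian networks.** Replace Assumptions 1 and 3 by the following. Let $\Gamma=\alpha A$, $B_0=\beta A$, $B_1=(\beta+\gamma)A$ and $\|\tau\|_\infty\le K$, where $A$ has independent $\mathcal N(\mu_{ij}/N,\sigma^2/N)$ entries with $|\mu_{ij}|\le\mu$. Suppose
$$\max\{|\beta|,|\beta+\gamma|\}(\mu+2\sigma)<\rho<\rho_{\rm short}.$$
Then, with probability $1-o(1)$ over $A$, the error is $O(N^{-1/2}\log N)$.

Part (iii) covers every $d$-regular network with weights $\rho/d$ and $d\ge C\log^2N$. On such networks any detector that beats chance gives the parametric rate.

## 6. Conclusion

The effect of a treatment in a population without AI agents can be learned from a population that contains them, without knowing the types or the network. For binary labels, Theorem 1 gives the exact feedback strengths at which the parametric rate is lost, in short and in long experiments.

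Several questions remain. We do not determine the risk exactly at the thresholds, or the best exponent above them. For continuous scores, our upper bounds apply after thresholding but need not be sharp. The powers of $\log N$ were chosen to shorten the proofs and are far from practical. Finally, the results assume linear time-invariant dynamics and independent label errors with known rates.

## References

- Ballester, C., Calvó-Armengol, A. and Zenou, Y. (2006). Who's who in networks. Wanted: the key player. *Econometrica* 74.
- Bolck, A., Croon, M. and Hagenaars, J. (2004). Estimating latent structure models with categorical variables. *Political Analysis* 12.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Cortez, M., Eichhorn, M. and Yu, C. L. (2022). Staggered rollout designs enable causal inference under interference without network knowledge. *NeurIPS*.
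- Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1.
- des Mesnards, N. G., Hunter, D. S., el Hjouji, Z. and Zaman, T. (2022). Detecting bots and assessing their impact in social networks. *Operations Research* 70.
- Gleich, A., Laber, E. and Volfovsky, A. (2026). Adaptive policy learning under unknown network interference. arXiv:2605.11191.
- Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM* 45.
- Lan, H., Kallus, N. and Chou, W. (2026). Treatment effect modification by latent classes. arXiv:2610.10851.
- Natarajan, N., Dhillon, I., Ravikumar, P. and Tewari, A. (2013). Learning with noisy labels. *NeurIPS*.
- Overman, W., Shirani, S. and Bayati, M. (2026). Causal effects with unobserved unit types in interacting human–AI systems. arXiv:2603.01339.
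- Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *COLT*.
- Shirani, S. and Bayati, M. (2024). Causal message-passing for experiments with unknown and general network interference. *PNAS* 121.
- Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods* 18.
- Strohmer, T. and Vershynin, R. (2009). A randomized Kaczmarz algorithm with exponential convergence. *Journal of Fourier Analysis and Applications* 15.
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.
- Wager, S. and Xu, K. (2021). Experimenting in equilibrium. *Management Science* 67.
- Wahlberg, B., Syberg, M. B. and Hjalmarsson, H. (2010). Non-parametric methods for $L_2$-gain estimation using iterative experiments. *Automatica* 46.
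- Yu, C. L., Airoldi, E., Borgs, C. and Chayes, J. (2022). Estimating the total treatment effect in randomized experiments with unknown network structure. *PNAS* 119.

## Appendix A. Proofs

Constants may depend on all fixed parameters. Throughout, $L=O(\log N)$. A quantity is *negligible* if it is $O(N^{-C})$ for every $C$. Algorithm 1 runs for polynomially many rounds, so union bounds preserve negligibility. We drop the index $w$ when it is fixed.

We use three published facts.

**(F1)** Let $z$ have independent coordinates, and let $z^{(j)}$ be $z$ with coordinate $j$ resampled. For a complex-valued $X$, put $\mathcal V=\sum_j\mathbb E\big[|X(z)-X(z^{(j)})|^2\mid z\big]$. Then $\operatorname{Var}X\le\frac12\mathbb E\mathcal V$, and $\|X-\mathbb EX\|_{L^r}\le C\sqrt r\,\|\sqrt{\mathcal V}\|_{L^r}$ for $r\ge2$ (Boucheron et al., 2013, Theorems 3.1 and 15.5).

**(F2)** Let $\xi_j$ be independent centered complex variables with $|\xi_j|\le1$, and let $M_j$ be real $N\times N$ matrices. Put $\varsigma^2=\max\{\|\sum_jM_jM_j^\top\|,\|\sum_jM_j^\top M_j\|\}$. Then $\mathbb P(\|\sum_j\xi_jM_j\|\ge t)\le4Ne^{-t^2/(32\varsigma^2)}$ (Tropp, 2012, Theorem 1.3, applied to dilations of the real and imaginary parts).

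**(F3)** An $N\times N$ matrix with independent $\mathcal N(0,1/N)$ entries has norm at most $2+t$ with probability at least $1-e^{-Nt^2/2}$ (Davidson and Szarek, 2001).

### A.1 Pseudo-Types

For a polynomial $f$ on $\mathbb C^N$, let $T_jf=(1-h_j)f|_{z_j=0}+h_jf|_{z_j=1}$. Then $f^\sharp=T_1\cdots T_Nf$ is a function of the labels.

**Lemma 1.** Formula (3) is a probability density. For every polynomial $f$, we have $\mathbb E[f(z)\mid S]=f^\sharp$ and $\mathbb Ef^\sharp=f(U)$. Moreover,
$$\operatorname{Var}f^\sharp\le\operatorname{Var}f(\zeta),$$
where the $\zeta_j$ are independent and $\zeta_j$ follows the harmonic measure, seen from $U_j$, on the circle $|\zeta|=1/\rho_{\rm long}$.

*Proof.* **Step 1: Unbiasedness.** The Poisson kernel in (3) takes values between $1-\frac2{R+1}$ and $1+\frac2{R-1}$. Since $\frac{1-R}2\le h_j\le\frac{1+R}2$, the density is nonnegative. By the Poisson formula, integrating a one-variable polynomial $g$ against it gives $(1-h_j)g(0)+h_jg(1)$. So the density has mass one, and $\mathbb E[f(z)\mid S]=f^\sharp$. Independence and $\mathbb Eh_j=U_j\in\{0,1\}$ give $\mathbb Ef^\sharp=f(U)$.

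**Step 2: One coordinate.** Let $r=1/\rho_{\rm long}$, so that $r^2-1=\sigma_h^2$. Let $g=\sum_kg_k\zeta^k$ be holomorphic near the closed disc of radius $r$. If $U_j=0$, then $\zeta_j$ is uniform on the circle, and Cauchy–Schwarz gives
$$
|g(1)-g(0)|^2\le\sum_{k\ge1}|g_k|^2r^{2k}\sum_{k\ge1}r^{-2k}=\frac{\operatorname{Var}g(\zeta_j)}{\sigma_h^2}.
$$
Composing $g$ with the automorphism of the disc that exchanges $0$ and $1$ gives the same inequality when $U_j=1$. Hence
$$
\mathbb E|T_jg|^2=|g(U_j)|^2+\operatorname{Var}(h_j)\,|g(1)-g(0)|^2\le\mathbb E|g(\zeta_j)|^2 .
$$

**Step 3: All coordinates.** Apply Step 2 to $T_1\cdots T_{j-1}f$, conditionally on $S_1,\dots,S_{j-1}$ and $\zeta_{j+1},\dots,\zeta_N$. Doing so for each $j$ gives $\mathbb E|f^\sharp|^2\le\mathbb E|f(\zeta)|^2$. Both variables have mean $f(U)$. ∎

Call $z$ *$(\Lambda,\lambda)$-stable* if $\|z\|_\infty\le R$ and, for both $w$ and all $k\le L$,
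$$\|(B_wD_z)^k\|\le\Lambda\lambda^k,\qquad\|v^w_k(z)\|_\infty\le\Lambda\lambda^k .$$
Here $\lambda>0$ is a constant and $1\le\Lambda\le\ell^2$. Under Assumptions 1 and 3, homogeneity shows that
$$
\text{every }z\text{ with }\|z\|_\infty\le r\le R\text{ is }\big(K(1+R),\rho r\big)\text{-stable}. \tag{4}
$$

**Lemma 2.** Under Assumptions 1–2 there is a constant $C_0\ge3$ with the following property. Suppose $z$ has independent coordinates bounded by $R$ and is $(\Lambda,\lambda)$-stable with probability at least $1-N^{-C_0}$. Then
$$
\big(\operatorname{Var}F_{w,L}(z)\big)^{1/2}\le\frac{C\Lambda^2}{\sqrt N}\sum_{k=0}^L(k+1)\lambda^k .
$$

*Proof.* Let $z'=z^{(j)}$. Telescoping the difference of matrix powers gives
$$
v_k(z)-v_k(z')=(z_j-z'_j)\Big(\sum_{q<k}\big((BD_z)^qB\big)_{\cdot j}\,v_{k-1-q}(z')_j+w\big((BD_z)^kG\big)_{\cdot j}\Big). \tag{5}
$$
Also,
$$
z^\top v_k(z)-z'^\top v_k(z')=(z_j-z_j')\,v_k(z')_j+z^\top\big(v_k(z)-v_k(z')\big).
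$$
Suppose $z$ and all $z^{(j)}$ are stable. The row vectors $z^\top(BD_z)^qB$ and $z^\top(BD_z)^qG$ do not depend on $j$, and they have norm $O(\sqrt N\Lambda\lambda^q)$. The entries $v_q(z^{(j)})_j$ are at most $\Lambda\lambda^q$ in modulus. So the last display, viewed as a vector indexed by $j$, has norm $O(\sqrt N\Lambda^2(k+1)\lambda^k)$.

The complementary event has probability at most $(N+1)N^{-C_0}$, and $|F_{w,L}|\le N^{O(1)}$ always. For large $C_0$, the claim follows from (F1). ∎

### A.2 Probes

Let $y^*=(I-B_0)^{-1}\delta$ be the status quo mean. In this subsection we use Assumptions 1–2 and $\|y^*\|_\infty\le\ell/2$. For large $N$, the last condition follows from Assumption 3 with $z=\mathbf 1$.

Put $(P,Q)=(0,-B_0)$ for muting and $(P,Q)=(G,B_1-B_0)$ for treating. If the action is applied to the set with indicator $M$, then (1) reads
$$
Y^+-Y=(B_0-I)(Y-y^*)+PM+Q(M\circ Y)+\varepsilon. \tag{6}
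$$

For the analysis, reset the state to $y^*$ whenever a wait begins with $\|Y-y^*\|>N$. If all $|\varepsilon_{it}|\le\ell$, induction using (6) shows that every wait begins with $\|Y-y^*\|=O(\ell\sqrt N)$, so no reset occurs. The modified and true systems therefore agree outside an event of negligible probability.

**Lemma 3.** Conditionally on the past, a probe outputs $Px+Qx'+\xi+\eta$. Here $\xi$ is $O(\ell^8)$-sub-Gaussian, and $\|\eta\|$ is negligible outside an event of negligible probability.

*Proof.* **Step 1: The residuals vanish.** Condition on the past at the start of a cycle. After the wait, $Y-y^*$ is a vector of negligible norm plus $\psi=\sum_{q<\ell^2}B_0^q\varepsilon_{t-q}$. The vector $\psi$ is $O(1)$-sub-Gaussian and independent of $\chi$, and $\operatorname{Var}\psi_j\ge1/K$.

The matrix $\mathbb E\,a_ja_j^\top$ has determinant $\operatorname{Var}Y_j\ge1/K$ and trace at most $\ell^2$. Its smallest eigenvalue is thus at least $1/(K\ell^2)$. Restricting to $|Y_j|\le\ell$ changes this matrix negligibly. The expected decrease of $\|r_j\|^2$ in the cycle is
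$$
\tfrac12\,\mathbb E\Big[\mathbf 1\{|Y_j|\le\ell\}\frac{\langle r_j,a_j\rangle^2}{\|a_j\|^2}\Big]\ge\frac{c\|r_j\|^2}{\ell^4}.
$$
After $\ell^6$ cycles, $\mathbb E\|r_j\|^2\le e^{-c\ell^2}$. By Markov's inequality, all final residuals are negligible outside an event of negligible probability.

**Step 2: The output telescopes.** By (6), a cycle adds to the output
$$
P(\chi u)+Q(\chi u\circ Y)+\frac\chi p\Big((B_0-I)\psi+P(M-pu)+Q\big((M-pu)\circ Y\big)+\varepsilon\Big),
$$
plus a negligible vector. The pair $(\chi u_j,\chi u_jY_j)$ is exactly the decrement of $r_j$. So the first two terms sum over cycles to $Px+Qx'$, up to the image of the final residuals.

Given $(\chi,Y)$, the variables $M_j-pu_j$ are independent, centered and bounded by one. They vanish when $|Y_j|>\ell$. Hoeffding's lemma and successive conditioning show that the third term is $O(\ell^2)$-sub-Gaussian given the past. Summing over $\ell^6$ cycles proves the claim. ∎

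**Lemma 4.** Condition on a $(\Lambda,\lambda)$-stable $z$, and let $\ell^{21}\le m\le N^{O(1)}$. Outside an event of negligible probability, Step II returns $F_{w,L}(z)+\Xi$ up to negligible error, where
$$
(\mathbb E|\Xi|^2)^{1/2}\le C\max\{1,\lambda^L\}\sqrt{\frac{\ell^{21}}{mN}} .
$$

*Proof.* In the estimation of $\delta$, each input has $\|Y\|_\infty\le\ell$ except with negligible probability. Set the probe noise to zero whenever this fails. Lemma 3 then gives $\hat v_0=v_0(z)+\xi_0$ up to negligible error, with $\xi_0$ being $O(\ell^{10}/m)$-sub-Gaussian.

For $k\ge1$, let $\xi_k$ be the sub-Gaussian noise in $[B(z\circ\hat v_{k-1})]$, multiplied by the indicator of $\|\hat v_{k-1}\|_\infty\le2\Lambda\lambda^{k-1}$. Given the past, $\xi_k$ is $O(\Lambda^2\lambda^{2k}\ell^8/m)$-sub-Gaussian. Define
$$E_k=\sum_{q\le k}(BD_z)^{k-q}\xi_q .$$
By stability, $E_k$ is sub-Gaussian with parameter
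$$O\big((k+1)\Lambda^4\lambda^{2k}\ell^{10}/m\big)=O(\lambda^{2k}\ell^{19}/m).$$
So $\|E_k\|_\infty\le\lambda^k/2$ for all $k\le L$, except with negligible probability.

On that event, induction on $k$ shows that every indicator equals one and that $\hat v_k=v_k(z)+E_k$ up to negligible error. Here we use that negligible errors are amplified by at most $N^{O(1)}$, and that $\lambda^k\ge N^{-O(1)}$. Take $\Xi=N^{-1}\sum_kz^\top E_k$ and use $\|z\|\le R\sqrt N$. ∎

### A.3 Proof of Theorem 2

Assumptions 1–2 give $|F_{w,\infty}(U)|\le C$ and $|F_{w,\infty}(U)-F_{w,L}(U)|\le C\rho^L$. The denominator of $\hat\theta$ is at least $1/K$, and it estimates $N_H/N$ with error $O(N^{-1/2})$. Because of the clipping, events of probability $O(N^{-3})$ contribute $O(1/N)$ to the squared error.

Suppose $J=1$, $m=\ell^{21}$, and $z$ is $(\Lambda,\lambda)$-stable with probability at least $1-N^{-C_0}$. Then Lemmas 1, 2 and 4 give
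$$
\big(\mathbb E(\hat\theta-\theta)^2\big)^{1/2}\le C\rho^L+\frac{C\Lambda^2}{\sqrt N}\sum_{k=0}^L(k+1)\lambda^k . \tag{7}
$$

**Part (i).** By (4), we may take $\Lambda=O(1)$ and $\lambda=\rho R$. If $\rho R<1$, the sum in (7) is bounded and $\rho^L\le N^{-1/2}$. Otherwise the stated choice of $L$ gives $R^L\le R\sqrt N$, and (7) is $O(L^2\rho^L)$.

**Part (ii).** By (4), the vector $\zeta$ of Lemma 1 is stable with $\Lambda=O(1)$ and $\lambda=\rho/\rho_{\rm long}<1$. Lemmas 1 and 2 show that $F_{w,L}^\sharp$ has mean $F_{w,L}(U)$ and variance $O(1/N)$.

Given the labels, the $J$ values of $F_{w,L}(z)$ are independent, have mean $F^\sharp_{w,L}$, and are bounded by $N^{O(1)}$. For $J=N^C$ with $C$ large, their average is within $O(N^{-1/2})$ of $F^\sharp_{w,L}$ in $L^2$. For $m=N^C$, Lemma 4 with $\lambda=\rho R$ bounds the experimental error of each run by $O(N^{-1/2})$.

If the system is revealed, $F^\sharp_{w,L}$ can be computed directly. This proves the last claim of Theorem 1(b).

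**Part (iii).** Let $\Delta=c/\log N$. By (7), it suffices to prove stability with $\Lambda=O(1)$ and some $\lambda<1$.

*Step 1: Operator norms.* Put $E=D_z-D_U$. Its diagonal entries are independent, centered and bounded by $R+1$. The matrix $P_q=(BD_U)^qB$ has norm at most $\rho^{q+1}$, and its rows and columns have norm at most $\Delta\rho^q$. The rank-one matrices $(P_q)_{\cdot j}(P_{q'})_{j\cdot}$ therefore satisfy $\varsigma\le\Delta\rho^{q+q'+1}$ in (F2).

Choose $\eta\in(0,1)$ so that $\lambda_0=\rho\big(1+(R+1)\sqrt\eta\big)<1$. Let $C_1$ be a large constant. For $c$ small enough, (F2) shows that with probability at least $1-e^{-C_1\ell^2}$,
$$
\|P_qEP_{q'}\|\le(R+1)\,\eta\,\rho^{q+q'+2}\qquad\text{for all }q,q'\le L .
$$
Expand $(BD_z)^k=(BD_U+BE)^k$. A term with $n$ factors $E$ has the form $P_{q_1}EP_{q_2}E\cdots P_{q_n}E\,(BD_U)^{q_0}$. Grouping the matrices $P_{q_i}$ in consecutive pairs bounds its norm by $\rho^k(R+1)^n\eta^{\lfloor n/2\rfloor}$. There are $\binom kn$ such terms, so
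$$
\|(BD_z)^k\|\le\eta^{-1/2}\lambda_0^k\qquad(k\le L). \tag{8}
$$

*Step 2: Entries.* Under (8), the rows of $(BD_z)^qB$ have norm $O(\Delta\lambda_0^q)$. The same holds for $(BD_z)^qG$ when $q\ge1$.

Let $b_k=\max_i\|v_k(z)_i\|_{L^\ell}$, so that $b_0\le K(1+R)$. By Lemma 1 and Assumption 3, $|\mathbb Ev_k(z)_i|=|v_k(U)_i|\le2K\rho^k$. By Jensen's inequality, the variable
$$\max_j\ \mathbb E\big[|v_q(z^{(j)})_j|^2\mid z\big]^{1/2}$$
has $L^\ell$ norm at most $N^{1/\ell}b_q\le3b_q$. Applying (F1) with $r=\ell$ to coordinate $i$ of (5) gives, for $1\le k\le L$,
$$
b_k\le2K\rho^k+C\Delta\sqrt\ell\,\Big(\lambda_0^k+\sum_{q<k}\lambda_0^q\,b_{k-1-q}\Big)+N^{O(1)}e^{-C_1\ell}.
$$
The last term accounts for the failure of (8), and it is at most $\rho^k$ when $C_1$ is large.

Fix $\lambda\in(\lambda_0,1)$. Since $\Delta\sqrt\ell\to0$, induction gives $b_k\le C_2\lambda^k$ for a constant $C_2$. Markov's inequality gives
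$$\mathbb P\big(|v_k(z)_i|>C_2e^{C_0+2}\lambda^k\big)\le N^{-C_0-2}.$$
A union bound over $i,k,w$, together with (8), proves stability.

**Part (iv).** Choose $a>\mu+2\sigma$ with $a\max\{|\beta|,|\beta+\gamma|\}<\rho$. By (F3), $\|A\|\le a$ except with exponentially small probability. Assumption 1 then holds, with a larger $K$ if needed.

Fix a diagonal $D$ with $\|D\|\le1$ and a vector $x$ with $\|x\|_\infty\le1$. Let $A^{(i)}$ be $A$ with row $i$ set to zero. For $k\ge1$, telescoping gives
$$
\big((AD)^kx\big)_i=\sum_{q=1}^k\big((AD)^{k-q}\big)_{ii}\;A_{i\cdot}\,D(A^{(i)}D)^{q-1}x .
$$
Each vector $y=D(A^{(i)}D)^{q-1}x$ is independent of row $i$. Hence $|A_{i\cdot}y|\le C\sqrt{\ell/N}\,\|y\|$, with failure probability below any prescribed power of $N$ when $C$ is large. Since $\|A^{(i)}\|\le\|A\|$, a union bound gives
$$\|(AD)^kx\|_\infty\le Ck\sqrt\ell\,a^k\qquad(1\le k\le N).$$

Taking $D=I$ and $x=\delta/K$ gives $\|y^*\|_\infty=O(\sqrt\ell)$, where terms with $k>N$ are bounded in Euclidean norm. Next take $D=D_z/R$ and note that $Gz=\tau\circ z+\alpha AD_z\mathbf 1$. This shows that $z$ is $(C\sqrt\ell,\rho R)$-stable, except with joint probability $N^{-C_0-1}$ over $(A,z)$.

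By Markov's inequality, with probability $1-o(1)$ over $A$ the conditional failure probability is at most $N^{-C_0}$. Now apply (7). ∎

### A.4 Proof of Theorem 1

The upper bounds follow from Theorem 2(i) and (ii). All lower bounds use standard Gaussian noise, $Y_0=\delta=0$, $\Gamma=0$ and $B_0=B_1=B$.

**Step 1: The parametric bound.** Let $B=0$. Give $n=\lfloor N/2\rfloor$ units $\tau_i=1$ and independent uniform types. Let the others be humans with $\tau_i=0$. Then $\theta=H/(H+N-n)$, where $H$ counts the humans in the first group.

The outcomes carry no information about the types. Given the labels, these $n$ types are independent with variances bounded below, so $H$ has posterior variance at least $cN$. The map $H\mapsto\theta$ has slope at least $1/(2N)$. Hence $\mathcal R_N(T)\ge cN^{-1/2}$ for every $T$.

**Step 2: A network that multiplies along a block.** Fix $t\in(-1,1)$, let $\bar t=\sqrt{1-t^2}$, and let $k=O(\log N)$. The rotations
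$$
y_j=\bar t\,x_{j-1}+t\,a_j,\qquad x_j=-t\,x_{j-1}+\bar t\,a_j\qquad(j=1,\dots,k)
$$
define an orthogonal map $(x_0,a_1,\dots,a_k)\mapsto(y_1,\dots,y_k,x_k)$. Write its matrix as $[\,o\mid O\,]$, where $o$ is the first column.

A *block* consists of $k$ units of unknown type and one human *relay*. On the block, set $\tau=o$ and $B=\rho\,[\,O\mid0\,]$. Under $W\equiv\mathbf 1$ and $V\equiv U$, the long-run means solve the recursion above with $x_0=1$ and $a_j=\rho U_jy_j$. Eliminating $y_j$ gives $x_j=\varphi(U_j)x_{j-1}$, where
$$
\varphi(u)=\frac{\rho u-t}{1-t\rho u}\in(-1,1).
$$
So the relay has long-run mean $\Phi=\prod_{j\le k}\varphi(U_j)$.

Take $n=\lfloor N/(2k+4)\rfloor$ blocks and $n$ human *listeners* with $\tau_i=0$. The relay of block $b$ influences every listener with weight $\rho g_b/n$, where $g_b\in\{\pm1\}$. The remaining units, at least $N/2$ of them, are isolated humans with $\tau_i=0$.

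The submatrices $\rho O$ and $\rho\mathbf 1g^\top/n$ occupy disjoint rows and disjoint columns, so $\|B\|=\rho$. For $\|z\|_\infty\le1$, the restriction of $(BD_z)^qGz$ to any block has Euclidean norm at most $\rho^q$. Its listener entries are then also at most $\rho^q$ in modulus. Thus Assumptions 1–3 hold. The estimand is
$$
\theta=\frac1{N_H}\sum_{b=1}^n\big(I_b+\rho\,g_b\Phi_b\big), \tag{9}
$$
where $I_b=O(\sqrt k)$ is the total long-run human outcome within block $b$. It depends only on the types in that block.

**Step 3: Two priors.** Let $P_u$ be the law of a label given type $u$, and let $u^*$ attain the maximum in $\sigma_h^2$. For a signed measure $\nu$ on $\{0,1\}$ with $\|\nu\|_1=1$, write
$$\nu\varphi=\sum_u\nu(u)\varphi(u),\qquad\tilde\nu=\sum_u\nu(u)P_u .$$
Under the prior $\Pi_\pm$, blocks are independent. The sign $g$ and types $\mathbf u\in\{0,1\}^k$ of a block have probability
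$$
\tfrac14\Big(\mathbf 1\{\mathbf u=u^*\mathbf 1\}+|\nu|^{\otimes k}(\mathbf u)\pm g\,\nu^{\otimes k}(\mathbf u)\Big).
$$
The types have the same law under both priors, and $\mathbb E_\pm[g\Phi]=\pm\frac12(\nu\varphi)^k$.

Let $\theta_\pm$ be the ratio of the expected numerator to the expected denominator in (9). The numerator has variance $O(N)$, and $N_H\ge N/2$ has variance $O(kN)$. Therefore
$$
|\theta_+-\theta_-|\ge\frac{c\,|\nu\varphi|^k}k,\qquad\mathbb E_\pm(\theta-\theta_\pm)^2\le\frac{Ck}N. \tag{10}
$$
The joint laws $\pi_\pm$ of a block's sign and its $k$ labels satisfy
$$
\pi_+-\pi_-=\tfrac12\,g\,\tilde\nu^{\otimes k},\qquad\pi_++\pi_-\ge\tfrac12P_{u^*}^{\otimes k}. \tag{11}
$$
Given all signs and labels, the law of the experimental data does not depend on the types. Let $\mathrm{TV}$ be the total variation distance between the laws of all observations under the two priors.

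**Step 4: Distance with the network hidden.** Put $d_1=\|\tilde\nu\|_1$. By (11), the priors can be coupled so that all labels agree and each sign differs with probability $d_1^k/2$.

Condition on the labels and on two sign vectors that differ in $n'$ places. Given the same history, the two systems differ only in the common mean of the listeners. That difference is at most $2/n$ times the sum of the absolute outcomes of $n'$ relays.

Under any experiment, the outcomes on a block satisfy $\|Y_t\|\le1+\rho\|Y_{t-1}\|+\|\varepsilon_t\|$, with norms taken over the block. So each relay outcome has second moment $O(k)$. By the chain rule, the Kullback–Leibler divergence between the two transcripts is at most
$$T\cdot\frac n2\cdot\Big(\frac{2n'}n\Big)^2\cdot O(k).$$
Pinsker's inequality bounds the conditional distance by $Cn'\sqrt{Tk/n}$. Since $\mathbb En'=nd_1^k/2$ and $nk\le N$,
$$
\mathrm{TV}\le C\,d_1^k\sqrt{NT}. \tag{12}
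$$

**Step 5: Distance with the network revealed.** Put $d_2^2=\sum_s\tilde\nu(s)^2/P_{u^*}(s)$. Once the signs are revealed, the experiment adds no information. By (11),
$$
\sum\big(\sqrt{\pi_+}-\sqrt{\pi_-}\big)^2\le\sum\frac{(\pi_+-\pi_-)^2}{\pi_++\pi_-}\le d_2^{2k}.
$$
Squared Hellinger distance is subadditive over blocks. So for every $T$,
$$
\mathrm{TV}\le d_2^k\sqrt N. \tag{13}
$$

**Step 6: Choice of $t$ and $\nu$.** Define $\hat\varphi(s)=(1-h(s))\varphi(0)+h(s)\varphi(1)$. Its mean under $P_u$ is $\varphi(u)$, so
$$\nu\varphi=\sum_s\tilde\nu(s)\hat\varphi(s).$$
The map $\nu\mapsto\tilde\nu$ is invertible, so $\tilde\nu$ can be given any direction.

*Claim (a): if $\rho>\rho_{\rm short}$, we can arrange $|\nu\varphi|>d_1$.* It suffices to find $t$ and $s$ with $|\hat\varphi(s)|>1$, and then to concentrate $\tilde\nu$ on $s$. Some $s$ has $h(s)=(1\pm R)/2$.

If $h(s)=(1+R)/2$, take $t=-1+\eta$. Then $1-\varphi(u)=\eta\frac{1-\rho u}{1+\rho u}+O(\eta^2)$, so
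$$\hat\varphi(s)=1+\eta\,\frac{\rho R-1}{1+\rho}+O(\eta^2).$$
If $h(s)=(1-R)/2$, take $t=1-\eta$. Then $1+\varphi(u)=\eta\frac{1+\rho u}{1-\rho u}+O(\eta^2)$, so
$$\hat\varphi(s)=-1-\eta\,\frac{\rho R-1}{1-\rho}+O(\eta^2).$$
Since $\rho R>1$, a small fixed $\eta>0$ works in either case.

*Claim (b): if $\rho>\rho_{\rm long}$, we can arrange $|\nu\varphi|>d_2$.* If $u^*=1$, take $t=0$, so that $\hat\varphi=\rho h$. If $u^*=0$, take $t=\rho$, so that $\hat\varphi=-\rho(1-h)$. In both cases,
$$\sum_sP_{u^*}(s)\hat\varphi(s)^2=\rho^2(1+\sigma_h^2).$$
Taking $\tilde\nu$ proportional to $\hat\varphi P_{u^*}$ gives $|\nu\varphi|/d_2=\rho/\rho_{\rm long}>1$.

**Step 7: Conclusion.** Let $d=d_1$ for part (b) of the theorem and $d=d_2$ for part (c). By Step 6, $0<d<|\nu\varphi|<1$. So $\omega=\log|\nu\varphi|/\log d$ lies in $(0,1)$. Choose $c>0$ with $(\frac12+c)\omega<\frac12-c$, and set
$$
k=\Big\lceil\frac{(1/2+c)\log N}{\log(1/d)}\Big\rceil .
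$$
Then $d^k\le N^{-1/2-c}$. Hence $\mathrm{TV}\to0$, by (12) for $T\le N^c$ in part (b), and by (13) for every $T$ in part (c).

By (10), $|\theta_+-\theta_-|$ is at least of order $N^{-(1/2+c)\omega}/\log N$, which is of larger order than $N^{-1/2+c}$. Under at least one prior, any estimator misses the corresponding $\theta_\pm$ by half this separation or more, with probability at least $(1-\mathrm{TV})/2$. The fluctuation of $\theta$ around $\theta_\pm$ is only $O(\sqrt{\log N/N})$ in $L^2$. The minimax risk is therefore at least $N^{-1/2+c}$ for large $N$. ∎
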